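# Efficient Semi-supervised Inference for Block-wise Missing Data: Optimal Integration and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for coefficients of an $s$-sparse linear model in dimension $p$, from $n$ labelled observations with block-wise missing covariates and $N$ unlabelled ones. Song, Lin and Zhou (2024) obtained an asymptotically normal estimator when $N\gg n^{3/2}$, the precision matrix is sparse and the regression within every group is sparse. They left open how to combine the groups optimally. We prove asymptotic normality when $N\gtrsim n\gg\log p$ and $s\log p=o(\sqrt N)$, with no further sparsity. If also $s\log p=o(n)$ and $\min(d^2\log p,p)=o(N)$, where $d$ is the row sparsity of the precision matrix, our estimator attains the Gaussian Cramér–Rao bound. We then prove a converse. When $p$ grows like a power of $N$ larger than one, uniform efficiency is possible if and only if $d^2\log p=o(N)$, even for $s=2$. For an unrestricted precision matrix the condition is $p=o(N)$. Neither barrier exists with complete labelled data.

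**Keywords:** block-missing data, Cramér–Rao bound, debiasing, minimax lower bound, semi-supervised inference

## 1. Introduction

In multi-modality studies, outcomes are often recorded for a small cohort whose members each lack some modalities, while covariates are available for many more subjects. The unlabelled subjects then show how modalities that are never observed together with the outcome relate to each other.

For complete high-dimensional data, confidence intervals are obtained by debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). For block-missing data, Yu et al. (2020) studied sparse prediction, and Risebrow and Berrett (2026) found minimax rates, up to constants, for estimating the whole coefficient vector. Xue et al. (2025) built intervals by imputation, and Long et al. (2026) built them from available-case moments and a penalised estimate of a precision column. Efficiency theory has been developed for low-dimensional target models (Robins et al., 1994; Berrett, 2024; Li et al., 2024). We know of no result that attains the information bound for high-dimensional block-missing regression, or that determines when it can be attained.

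Our starting point is Theorem 3 of Song, Lin and Zhou (2024), hereafter SLZ. It gives a linear expansion of a double debiased estimator, with a remainder negligible in all $p$ coordinates. Let $d$ be the row sparsity of the precision matrix. Let $s^{(k)}$ be the sparsity of the regression of the response on the $p_k$ covariates of group $k$. Besides $s\log p=o(\sqrt N)$, the theorem requires
$$
d^2\log p\ll N,\qquad \sqrt d\,s^{(k)}\log p_k\ll\sqrt n,\qquad N\gg n\,s\,d\log p,\qquad N\gtrsim \frac{n^2}{s^{(k)}\log p_k}. \tag{1}
$$
These conditions force $N\gg n^{3/2}$. SLZ weight the groups by the square roots of their sizes, and ask in their conclusion for an optimal integration.

We improve this theorem in three ways.

1. A linear expansion and asymptotic normality hold without any of the conditions in (1) (Theorem 1).
2. If only the first condition in (1) is kept, and $s\log p=o(n)$, the estimator attains the Cramér–Rao bound for Gaussian data. For sub-Gaussian data its asymptotic variance is at most that of SLZ and that of Long et al. (Theorem 2 and Proposition 3).
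3. This first condition, although unnecessary for validity, is necessary for any estimator to be uniformly efficient (Theorem 4 and Corollary 5).

Section 2 describes the procedure, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and Methodology

### 2.1 Model and Data Description

Let $Y=X^\top\beta^\star+\epsilon$, where $X\in\mathbb R^p$ and $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2$. Index $W=(Y,X^\top)^\top$ by $0,\dots,p$, and write
$$S=\mathbb E WW^\top,\qquad \Sigma=\mathbb EXX^\top,\qquad \Theta=\Sigma^{-1},\qquad \gamma=\mathbb EXY .$$
There are $K$ independent groups. Group $k$ consists of $n_k$ independent copies of $W_{J_k}$, where $J_k\subseteq\{0,\dots,p\}$. It is labelled if $0\in J_k$. Put
$$
n=\sum_{k:\,0\in J_k}n_k,\qquad N=\min_{1\le l,l'\le p}\max\{n_k:l,l'\in J_k\}.
$$
In the *standard design*, which is that of SLZ, groups $1,\dots,K-1$ are labelled, $J_K=\{1,\dots,p\}$ and $N=n_K\ge n$. Our formulation also allows the unlabelled data to be block-missing, or absent.

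For a labelled group, let $\theta^{(k)}\in\mathbb R^p$ be the coefficient of the projection of $Y$ on the covariates in $J_k$, padded with zeros. Let $\delta^{(k)}=Y-X^\top\theta^{(k)}$.

Limits are taken as $n,p\to\infty$. For a known constant $M\ge3$ we use the following conditions.

**(A1)** Every pair of indices in $\{0,\dots,p\}$ lies in some $J_k$. Moreover $K\le M$ and $n_k\ge n/M$ for all $k$.

**(A2)** $\mathbb EW=0$, $\|w^\top W\|_{\psi_2}\le M\|w\|_2$ for all $w$, and the eigenvalues of $S$ lie in $[1/M,M]$.

**(A3)** $\|\beta^\star\|_0\le s$, where $s\ge1$ and $s\log p=o(\sqrt N)$. Also $\log p=o(n)$.

They imply $N\ge n/M$, $\|\beta^\star\|_2\le M$ and $\sigma^2\ge1/M$.

### 2.2 Optimally Integrated Inference Procedure

For $u,b\in\mathbb R^p$, let $D(u,b)$ be the symmetric part of $(0,u^\top)^\top(1,-b^\top)$. Then $W^\top D(u,b)W=(u^\top X)(Y-X^\top b)$, and
$$
b_j+\operatorname{tr}\{D(u,b)S\}-\beta_j^\star=(e_j-\Sigma u)^\top(b-\beta^\star). \tag{2}
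$$
No single group need be able to evaluate this quadratic form, so we divide it among the groups. An *allocation* of a symmetric matrix $D$ is a tuple $A=(A_1,\dots,A_K)$ of symmetric matrices such that $A_k$ is supported on $J_k\times J_k$ and $\sum_kA_k=D$. Let $\mathcal A(D)$ be the set of allocations, and define
$$
v(A)=\sum_k\frac{\operatorname{Var}(W^\top A_kW)}{n_k},\qquad Q_S(A)=\sum_k\frac{2\operatorname{tr}(A_kSA_kS)}{n_k}.
$$
The two agree for Gaussian $W$. Our benchmark is
$$
V_j=\min_{A\in\mathcal A(D_j)}Q_S(A),\qquad D_j=D(\Theta e_j,\beta^\star).
$$
By Lemma 9(d), $V_j$ is the Cramér–Rao bound for $\beta_j^\star$ in the Gaussian model with $S$ unknown. This formula is a matrix analogue of the variational formula of Berrett (2024), who also approximates the optimum by gradient descent.

Two allocations correspond to existing methods.

* The *available-case* allocation is $(\Pi D)_{k,ll'}=n_kD_{ll'}1\{l,l'\in J_k\}/n_{ll'}$, where $n_{ll'}=\sum_{k:\,l,l'\in J_k}n_k$. The leading term of Long et al. (2026) has variance $v(\Pi D_j)$.
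* In the standard design, let $\Lambda_k$ be diagonal with entries $\sqrt{n_k}\,1\{l\in J_k\}/\sum_{k'<K:\,l\in J_{k'}}\sqrt{n_{k'}}$. The allocation $A_j^{\rm SLZ}$ gives $D(\Lambda_k\Theta e_j,\theta^{(k)})$ to each group $k<K$ and the rest of $D_j$ to group $K$. That rest has zero row $0$, because the $\Lambda_k$ sum to the identity. When $n/N\to0$, $v(A_j^{\rm SLZ})$ is the asymptotic variance of the SLZ estimator.

From each group, set aside three training folds of size $\lfloor\kappa n_k\rfloor$, where $\kappa\le1/4$. The remaining observations form a set $\mathcal E_k$ of size $n_k'$.

For covariates $l,l'$, let $k(l,l')$ be the first group that has size at least $N$ and observes both. Within a fold, and for $t\le N_0=\lfloor\kappa N\rfloor$, let $\Gamma_t$ be the matrix whose $(l,l')$ entry is $X_lX_{l'}$ evaluated on the $t$-th observation of group $k(l,l')$. The $\Gamma_t$ are i.i.d. with mean $\Sigma$.

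**Step 1 (first fold).** Let $\hat\Sigma$ be the average of the $\Gamma_t$. Let $\hat\gamma_l$ be the average of $X_lY$ in the first labelled group that observes $X_l$. Compute the Dantzig-type estimator (Candès and Tao, 2007; see also Risebrow and Berrett, 2026)
$$
\tilde\beta\in\arg\min\Big\{\|b\|_1:\ \|\hat\Sigma b-\hat\gamma\|_\infty\le C_0\sqrt{\log p/(\kappa n)},\ \|b\|_2\le M\Big\},
$$
with $\tilde\beta=0$ if the programme is infeasible. Also compute a *working matrix* $\tilde S$, which may be any symmetric matrix with eigenvalues in $[1/M,M]$. Let $\tilde\Theta$ be the inverse of its covariate block $\tilde\Sigma$.

**Step 2 (second fold).** Correct $\tilde\Theta e_j$ by Algorithm 1. This yields $\hat u_j$ for which the population quantity $\|e_j-\Sigma\hat u_j\|_\infty$ is small, even if $\Theta e_j$ cannot be estimated. Put $\hat D_j=D(\hat u_j,\tilde\beta)$.

**Step 3 (third fold).** Form the following allocations of $\hat D_j$:

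* the output of Algorithm 2;
* $\Pi\hat D_j$;
* in the standard design, $A_j^{\rm SLZ}$ computed with $(\hat u_j,\tilde\beta,\tilde S)$ in place of $(\Theta e_j,\beta^\star,S)$.

Estimate $v(A)$ for each by sample variances on the third fold. Let $\hat A_j$ be the candidate with the smallest estimate.

**Step 4.** Output
$$
\hat\beta_j=\tilde\beta_j+\sum_k\frac1{n_k'}\sum_{i\in\mathcal E_k}W_i^\top\hat A_{jk}W_i,\qquad
\hat V_{jj'}=\sum_k\frac{\widehat{\operatorname{Cov}}_{\mathcal E_k}(W^\top\hat A_{jk}W,\,W^\top\hat A_{j'k}W)}{n_k'} .
$$
Only observed entries appear in these formulas.

### 2.3 Tuning Parameter Selection

The constant $C_0$ is sufficiently large, depending only on $M$. The training fraction satisfies
$$
1/\log n\le\kappa\le1/4,\qquad \log p=o(\kappa n),\qquad s\log p=o(\kappa\sqrt N). \tag{3}
$$
Under (A3), $\kappa=1/4$ is admissible. So is every sequence that tends to zero slowly enough.

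### 2.4 Numerical Algorithms

**Algorithm 1.** Let $\nu=\sqrt{\log p/N_0}$. For each radius $r\in\{M^32^{-i}:0\le i\le\lceil\log_2p\rceil\}$, start from $z_0=0$. For $t=1,\dots,N_0$ set
$$
w_t=\sinh(\nu z_{t-1}),\qquad u_t=\tilde\Theta e_j+r\,w_t/\|w_t\|_2,\qquad z_t=z_{t-1}+e_j-\Gamma_tu_t .
$$
Here $\sinh$ acts coordinatewise and $0/0=0$. Choose the smallest $r$ with $\|z_{N_0}\|_\infty\le C_0\nu N_0$, or the largest $r$ if there is none. Return the corresponding average $\hat u_j=N_0^{-1}\sum_tu_t$.

This is an approachability scheme with an exponential potential (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). Related schemes are used for unbiased online prediction (Noarov et al., 2023).

**Algorithm 2.** Let $\tilde S_k$ equal $\tilde S$ on $J_k\times J_k$ and zero elsewhere. Start from $A=\Pi\hat D_j$, and repeat $L=\lceil\log\log n\rceil$ times
$$
B_k=A_k-M^{-2}\tilde S_kA_k\tilde S_k\quad(k\le K),\qquad A\leftarrow B+\Pi\Big(\hat D_j-\sum_kB_k\Big).
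$$
This is projected gradient descent for $Q_{\tilde S}$. Stopping early keeps the nuclear norms small, which gives a central limit theorem without Gaussianity.

## 3. Asymptotic Properties

The letters $c,C$ denote positive constants that depend only on $M$ and $C_0$, unless stated otherwise. The upper bounds hold along arbitrary sequences of distributions and coordinates, and hence uniformly.

**Theorem 1.** *Assume (A1)–(A3) and (3). For any working matrix,*
$$
\sqrt n(\hat\beta-\beta^\star)=\sqrt n\,\Psi+\Delta,\qquad
\Psi_j=\sum_k\frac1{n_k'}\sum_{i\in\mathcal E_k}\big\{W_i^\top\hat A_{jk}W_i-\operatorname{tr}(\hat A_{jk}S)\big\},
$$
*where, with probability at least $1-C/p$,*
$$\|\Delta\|_\infty\le \frac{Cs\log p}{\kappa\sqrt N}=o(1).$$
*For any $G\subseteq\{1,\dots,p\}$ of fixed size, $\hat V_{GG}^{-1/2}(\hat\beta_G-\beta_G^\star)\to N(0,\mathbf I)$ in distribution.*

Wald intervals and $\chi^2$ tests follow. The matrix $\Theta$ and the vectors $\theta^{(k)}$ may be dense, and $N$ may be of order $n$. Even $\tilde S=\mathbf I$ is allowed. The quality of the working matrix affects only the variance.

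**Theorem 2.** *Assume in addition that $\kappa\to0$ and $\|\tilde S-S\|_{\rm op}=o_p(1)$.*

*(a) If $W$ is Gaussian, then $\hat V_{jj}/V_j\to1$ in probability and $(\hat\beta_j-\beta_j^\star)/\sqrt{V_j}\to N(0,1)$ in distribution.*

*(b) Without Gaussianity, $\hat V_{jj}\le\{1+o_p(1)\}\,v(\Pi D_j)$. In the standard design, also $\hat V_{jj}\le\{1+o_p(1)\}\,v(A_j^{\rm SLZ})$.*

No rate is required of $\tilde S$. The next result supplies such a matrix.

**Proposition 3.** *Assume (A1)–(A3). Suppose that each row of $\Theta$ has at most $d$ nonzero entries, and that*
$$\min(d^2\log p,\ p)=o(N),\qquad s\log p=o(n).$$
*If $\kappa\to0$ slowly enough, a working matrix with $\|\tilde S-S\|_{\rm op}=o_p(1)$ can be computed by convex programming. The condition $s\log p=o(n)$ may be replaced by the availability of $\ell_2$-consistent first-fold estimators of the $\theta^{(k)}$.*

The hypotheses of Theorem 3 of SLZ imply (A1)–(A3), when their sub-Gaussian conditions are read as uniform in $p$ and $\sigma^2>0$ is fixed. Their Condition (D1) is $d^2\log p=o(N)$, and their Lemma 8 gives consistent estimators of the $\theta^{(k)}$. So Theorems 1 and 2 both apply wherever their theorem does.

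The gain in variance can be large. Take Gaussian data with $\Sigma=\mathbf I$, $n/N\to0$ and two labelled groups of size $n/2$. Let one group be complete, and let the other observe $X_j$ but miss a signal of variance $\tau^2$. Then $v(A_j^{\rm SLZ})\sim(2\sigma^2+\tau^2)/(2n)$. Weighting the two groups by inverse residual variances gives
$$
\frac{v(A_j^{\rm SLZ})}{V_j}\ge1+\frac{\tau^4}{4\sigma^2(\sigma^2+\tau^2)}-o(1).
$$
SLZ also note that their estimator may lose to complete-case debiasing. If group $k$ is complete, allocating all of $D_j$ to it shows that $V_j\le\sigma^2\Theta_{jj}/n_k$, which is the complete-case variance.

We turn to the converse. Let $\mathcal P(s,d)$ be the Gaussian laws that satisfy (A2), have $\|\beta^\star\|_0\le s$, and have at most $d$ nonzero entries in each row of $\Theta$. At particular points of a sparse model the Cramér–Rao bound can be undercut (van de Geer, 2019). We therefore use the worst-case ratio
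$$
\mathcal R=\lim_{h\to\infty}\liminf_{n\to\infty}\ \inf_{\hat b}\sup_{\mathcal P(s,d)}\mathbb E\min\Big\{\frac{(\hat b-\beta_j^\star)^2}{V_j},\,h\Big\},
$$
where the infimum is over all estimators. Two more conditions are needed.

**(B1)** $n=o(N)$ and $n_+:=\sum_kn_k\le MN$.

**(B2)** Some labelled group observes $X_j$, observes at least $p/M$ covariates and misses at least $p/M$ covariates.

Condition (B1) holds in the setting of SLZ. Condition (B2) says that a substantial modality is missing.

**Theorem 4.** *Assume (A1), (B1) and $s\ge2$.*

*(a) $\mathcal R\ge1$.*

*(b) Let $\bar p=\min(p,N^2)$. Suppose that (B2) holds and that $d^2\log(1+\bar p/d^2)\ge c_1N$ for a constant $c_1>0$. Then $\mathcal R\ge1+c$, where $c>0$ depends only on $M$ and $c_1$.*

Say that *efficient inference is possible* if some estimator satisfies $(\hat b-\beta_j^\star)/\sqrt{V_j}\to N(0,1)$ uniformly over $\mathcal P(s,d)$.

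**Corollary 5.** *Assume (A1), (B1), (B2), $s\ge2$ and $s\log p=o\{\min(n,\sqrt N)\}$.*

*(a) If $N^{1+\varepsilon}\le p\le N^{1/\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, efficient inference is possible if and only if $d^2\log p=o(N)$.*

*(b) If $d\ge\sqrt p$, and in particular if $\Theta$ is unrestricted, efficient inference is possible if and only if $p=o(N)$.*

For example, take $s=2$, $p=N^2$ and $n\asymp d\asymp\sqrt N$. Then $\beta^\star$ and every row of $\Theta$ can be estimated consistently in $\ell_2$, and Theorem 1 gives root-$n$ intervals. Yet no estimator is uniformly efficient. By contrast, with complete labelled data and $s\log p=o(\sqrt n)$, the estimator of Javanmard and Montanari (2014) has asymptotic variance at most $\sigma^2\Theta_{jj}/n$ for every $d$.

The reason for the difference is that the efficient score contains $\theta^{(k)}$. This vector involves the inverse of a block of $\Theta$, and so depends on very many rows of $\Theta$ at once. The resulting threshold coincides with that for estimating all of $\Theta$ in operator norm (Cai et al., 2016), although the target is a single coefficient.

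## 4. Concluding Remarks

Valid inference and efficient inference need different amounts of unlabelled data. For validity, $N\gg s^2\log^2p$ suffices whatever the precision matrix. Efficiency has the further thresholds in Corollary 5.

Some questions remain. Our necessary and sufficient conditions can differ by a factor of order at most $\log p$ when $p=N^{1+o(1)}$ or when $p$ is superpolynomial in $N$. The constant in Theorem 4(b) is not optimised. For non-Gaussian data we prove validity and the comparisons in Theorem 2(b), but not semiparametric efficiency. The tuning uses the bound $M$, and we have not studied finite-sample performance.

## Appendix A. Preliminary

Throughout, $n$ is large and $\|\cdot\|_*$ is the nuclear norm. Lemmas 6–9 assume (A1)–(A3) and (3), except that Lemma 9(a), (b) and (d) need only (A1) and (A2).

We use the following facts from Vershynin (2018, Sections 2.7–2.8). First, $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$. Second, a centred variable of bounded $\psi_1$-norm satisfies $\mathbb Ee^{\lambda Z}\le e^{C\lambda^2}$ for $|\lambda|\le c$. Third, an average of $m$ independent such variables exceeds $x\le1$ in absolute value with probability at most $2e^{-cmx^2}$ (Bernstein's inequality).

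A *block* is a maximal set of indices that belong to exactly the same sets $J_k$. There are at most $2^K$ blocks.

**Lemma 6.** *For fixed vectors $w,u$ and a fixed symmetric $B$, we have $\|w^\top\Gamma_tu\|_{\psi_1}\le C\|w\|_2\|u\|_2$ and $\|W^\top BW\|_{\psi_1}\le C\|B\|_*$.*

**Proof.** The index $k(l,l')$ is constant on products of blocks. Hence $w^\top\Gamma_tu$ is a sum of at most $4^K$ products of two sub-Gaussian linear forms. The second claim follows from the spectral decomposition of $B$. ∎

**Lemma 7.** *With probability at least $1-C/p$,*
$$\|\tilde\beta-\beta^\star\|_2\le C\sqrt{s\log p/(\kappa n)},\qquad \|\tilde\beta-\beta^\star\|_1\le Cs\sqrt{\log p/(\kappa n)}.$$

**Proof.** We first record a deterministic bound. Suppose that $b$ is $s$-sparse, $\|b+x\|_1\le\|b\|_1$, $\|\hat\Sigma x\|_\infty\le2\lambda$ and $\|\hat\Sigma-\Sigma\|_{\max}\le1/(8Ms)$. Then $\|x\|_1\le2\sqrt s\|x\|_2$, so
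$$
\frac{\|x\|_2^2}{M}\le x^\top\hat\Sigma x+\frac{\|x\|_1^2}{8Ms}\le4\lambda\sqrt s\|x\|_2+\frac{\|x\|_2^2}{2M}.
$$
Therefore
$$
\|x\|_2\le8M\sqrt s\,\lambda,\qquad \|x\|_1\le16Ms\lambda. \tag{4}
$$
By Lemma 6, Bernstein's inequality and a union bound, with probability at least $1-C/p$,
$$\|\hat\Sigma-\Sigma\|_{\max}+\|(\hat\Sigma-\Sigma)\beta^\star\|_\infty\le C\nu,\qquad \|\hat\gamma-\gamma\|_\infty\le C\sqrt{\log p/(\kappa n)},$$
with $C$ depending only on $M$. Thus $\beta^\star$ is feasible in Step 1. Since $s\nu\to0$ by (3), the bound (4) applies to $x=\tilde\beta-\beta^\star$. ∎

**Lemma 8.** *Let $\rho=\|\tilde S-S\|_{\rm op}$. Always $\|\hat u_j\|_2\le M+M^3$. With probability at least $1-C/p$, for all $j$,*
$$
\|e_j-\Sigma\hat u_j\|_\infty\le C\nu,\qquad \|\hat u_j-\Theta e_j\|_2\le C(\rho+1/p).
$$

**Proof.** Condition on the first fold. For every radius, $u_t$ is a function of $\Gamma_1,\dots,\Gamma_{t-1}$ and $\|u_t\|_2\le M+M^3$. By Lemma 6, each coordinate of $e_j-\Gamma_tu_t$ has bounded $\psi_1$-norm given the past.

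Since $\rho\le M$, the grid contains a smallest radius $r_0\ge M^2\rho$, and $r_0\le2M^2\rho+M^3/p$. Also $\|e_j-\Sigma\tilde\Theta e_j\|_2=\|(\tilde\Sigma-\Sigma)\tilde\Theta e_j\|_2\le M\rho$. Hence, in the run with radius $r_0$,
$$
w_t^\top(e_j-\Sigma u_t)\le\|w_t\|_2\,(M\rho-r_0/M)\le0 .
$$
Let $\Phi_t=\sum_l\cosh(\nu z_{t,l})$. Taylor's theorem gives $\cosh(x+y)\le\cosh x+y\sinh x+\frac12y^2e^{|y|}\cosh x$. As $\nu\to0$, it follows that
$$
\mathbb E(\Phi_t\mid\text{past})\le(1+C\nu^2)\Phi_{t-1}+\nu w_t^\top(e_j-\Sigma u_t)\le(1+C\nu^2)\Phi_{t-1}.
$$
So $\mathbb E\Phi_{N_0}\le p^{1+C}$, with $C$ depending only on $M$. Now use $e^{\nu\|z_{N_0}\|_\infty}\le2\Phi_{N_0}$, $\log p=\nu^2N_0$ and Markov's inequality. With probability at least $1-p^{-2}$ we get $\|z_{N_0}\|_\infty\le C_0\nu N_0$. Thus, with probability at least $1-1/p$, for every $j$ the selected radius passes the test and is at most $r_0$. Together with $\|\tilde\Theta-\Theta\|_{\rm op}\le M^2\rho$, this proves the second bound.

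For any radius, the average $\bar u$ of the $u_t$ satisfies
$$N_0(e_j-\Sigma\bar u)=z_{N_0}+\sum_t(\Gamma_t-\Sigma)u_t .$$
Each coordinate $Z$ of the last sum has $\mathbb Ee^{\pm\nu Z}\le e^{C\nu^2N_0}=p^C$, by successive conditioning. A union bound over coordinates, $j$ and radii shows that all these sums are at most $C\nu N_0$ in absolute value, with probability at least $1-C/p$. The first bound follows. ∎

For a tuple $A$, write $[A]=\sum_k\|A_k\|_*/\sqrt{n_k}$. Note that $v^{1/2}$ and $Q_S^{1/2}$ are seminorms.

**Lemma 9.**

*(a) $v(A)^{1/2}+Q_S(A)^{1/2}\le C[A]$ and $[\Pi H]\le C\|H\|_*/\sqrt n$. If row $0$ of the symmetric matrix $H$ vanishes, then $[\Pi H]\le C\|H\|_*/\sqrt N$.*

*(b) Every $A\in\mathcal A\{D(u,b)\}$ has $v(A)\ge c\|u\|_2^2/n$.*

*(c) The output $A$ of Algorithm 2 belongs to $\mathcal A(\hat D_j)$. It satisfies $\max_k\|A_k\|_*\le(\log n)^C$ and*
$$Q_{\tilde S}(A)^{1/2}\le\min_{\mathcal A(\hat D_j)}Q_{\tilde S}^{1/2}+o(n^{-1/2}).$$

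*(d) $V_j$ is the Cramér–Rao bound for $\beta_j^\star$ in the model $W\sim N(0,S)$ with $S$ unknown.*

**Proof.** (a) The bound on $v$ follows from Lemma 6, and that on $Q_S$ from $\|S\|_{\rm op}\le M$. The matrix $(\Pi H)_k$ is a sum of at most $4^K$ submatrices of $H$. Each is multiplied by a constant $n_k/n_{ll'}\le\sqrt{n_k/n_{ll'}}\le1$. Finally, $n_{ll'}\ge n/M$ always, and $n_{ll'}\ge N$ when $l,l'\ge1$.

(b) The sum of $W^\top A_kW$ over the labelled groups equals $\epsilon\,u^\top X$ plus a function of $X$. Its variance is therefore at least $\sigma^2u^\top\Sigma u$. By the Cauchy–Schwarz inequality it is at most $Kn\,v(A)$.

(c) Give the tuples with the required supports the Hilbert norm $\|A\|^2=\sum_k\|A_k\|_F^2/n_k$. For $B\in\mathcal A(0)$,
$$\langle\Pi H,B\rangle=\sum_{l,l'}\frac{H_{ll'}}{n_{ll'}}\sum_kB_{k,ll'}=0 .$$
So the second update in Algorithm 2 is the orthogonal projection onto $\mathcal A(\hat D_j)$.

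The map $(\mathcal TA)_k=\tilde S_kA_k\tilde S_k$ is self-adjoint with spectrum in $[M^{-2},M^2]$, and $Q_{\tilde S}(A)=2\langle A,\mathcal TA\rangle$. One iteration is thus a contraction with factor $1-M^{-4}$. Its fixed point is the minimiser $A^\circ$ of $Q_{\tilde S}$ on $\mathcal A(\hat D_j)$. Since $\|\hat D_j\|_*\le C$, we have $\|A^\circ\|\le M^2\|\Pi\hat D_j\|\le C/\sqrt n$. Hence $\|A-A^\circ\|\le C(1-M^{-4})^L/\sqrt n$, which gives the last claim.

Each iteration has $\|B_k\|_*\le2\|A_k\|_*$, and $\|(\Pi H)_k\|_*\le4^K\|H\|_*$. So the final nuclear norms are at most $C^{L+1}$, which is bounded by a power of $\log n$.

(d) In a symmetric direction $H$, the derivative of $\beta_j^\star=e_j^\top\Sigma^{-1}\gamma$ is $\operatorname{tr}(D_jH)$. The Fisher information is $\mathcal I(H)=\frac12\sum_kn_k\operatorname{tr}\{(S_k^{-1}H_k)^2\}$, where the subscript denotes restriction to $J_k\times J_k$. For $A\in\mathcal A(D_j)$, the Cauchy–Schwarz inequality gives
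$$\{\operatorname{tr}(D_jH)\}^2=\Big\{\sum_k\operatorname{tr}(A_kH_k)\Big\}^2\le Q_S(A)\,\mathcal I(H).$$
At the minimising $A$ there is a Lagrange multiplier $H$ with $H_k=2S_kA_kS_k/n_k$ for all $k$. For this $H$, $\operatorname{tr}(D_jH)=\mathcal I(H)=V_j$. Thus $V_j=\sup_H\{\operatorname{tr}(D_jH)\}^2/\mathcal I(H)$. ∎

The next lemma keeps the remainder in the proof of the van Trees inequality (Gill and Levit, 1995). It shows that efficiency is lost when the score cannot be reconstructed from the data.

Let $\omega$ be a random element of a finite set, indexing centred Gaussian laws of a pair $(R,X_{-j})$. Let $X_j\sim N(0,1)$ be independent of $(\omega,R,X_{-j})$, and let $Y=tX_j+R$. For fixed $h$, draw $t$ independently from the density
$$\frac{\sqrt n}{h}\cos^2\Big(\frac{\pi\sqrt n\,t}{2h}\Big),\qquad |t|\le h/\sqrt n .$$
Let $\mathcal H$ be the set of labelled groups that observe $X_j$. For $k\in\mathcal H$, $\delta^{(k)}$ is the residual of $R$ on the other covariates in $J_k$, so it does not involve $t$ or $X_j$. Write $\eta_k^2$ for its variance given $\omega$, and put
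$$
I_\omega=\sum_{k\in\mathcal H}\frac{n_k}{\eta_k^2},\qquad
\psi=\frac1{I_\omega}\sum_{k\in\mathcal H}\ \sum_{i\in\text{group }k}\frac{X_{ij}\delta_i^{(k)}}{\eta_k^2}.
$$
Let $\mathcal F$ be generated by $t$ and the complete vectors $W_1,\dots,W_{n_+}$.

**Lemma 10.** *Assume (A1) and (B1). Suppose that, for each $h$ and all large $n$, these laws lie in $\mathcal P(s,d)$ and $n\,\mathbb E\operatorname{Var}(\psi\mid\mathcal F)\ge c_2\ge0$. Then $\mathcal R\ge1+c_2/M^2$.*

**Proof.** By (A1) and (A2), $n/M^2\le I_\omega\le Mn$.

We first compare $V_j$ with $1/I_\omega$. Here $\Theta e_j=e_j$. Give each $k\in\mathcal H$ the matrix $n_k(\eta_k^2I_\omega)^{-1}D(e_j,\theta^{(k)})$. This tuple has $Q_S=1/I_\omega$. Its weights sum to one, so the rest of $D_j$ has zero row $0$ and bounded nuclear norm. Allocate that rest by $\Pi$. Lemma 9(a) gives $V_j^{1/2}\le I_\omega^{-1/2}+CN^{-1/2}$. Hence $I_\omega V_j\le1+o(1)$ uniformly.

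Given $\omega$, the groups in $\mathcal H$ have total score $I_\omega\psi$ for $t$. In the other labelled groups, $t$ enters only by adding $t^2$ to the conditional variance of $Y$. Their total information is at most $Cnt^2\le Ch^2$. The prior has information $\pi^2n/h^2$. So the joint density of $t$ and the observed data has score $I_\omega\psi+\ell$, where
$$\varepsilon_n^2:=\mathbb E(\ell^2/I_\omega)\le C(h^2/n+h^{-2}).$$

Let $\hat t$ be an estimator $\hat b$ clipped to $[-h/\sqrt n,h/\sqrt n]$, and let $r=\mathbb E\{I_\omega(\hat t-t)^2\}$. Integration by parts in $t$ gives $\mathbb E\{(\hat t-t)(I_\omega\psi+\ell)\}=1$. Also $\mathbb E(I_\omega\psi^2)=1$. Since $\hat t-t$ is $\mathcal F$-measurable,
$$
\frac{c_2}{M^2}\le\mathbb E\{I_\omega(\hat t-t-\psi)^2\}=r-1+2\mathbb E\{(\hat t-t)\ell\}\le r-1+\varepsilon_n(1+r).
$$
Thus $r\ge(1+c_2/M^2-\varepsilon_n)/(1+\varepsilon_n)$. Finally,
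$$I_\omega(\hat t-t)^2\le\{1+o(1)\}\min\{(\hat b-t)^2/V_j,\ 4Mh^2\}.$$
Let $n\to\infty$ and then $h\to\infty$. ∎

The last lemma hides a vector of signs in a sparse precision matrix. The degree-constrained prior and the row-by-row mixture argument follow Cai and Zhou (2012) and Cai et al. (2016).

Let $g\le\sqrt m$ be integers with $g\ge 2$, let $0<\alpha\le1/3$, and put $a=\alpha/g$. Draw $\xi$ uniformly from $\{\pm1\}^m$. Independently, draw $(T_1,\dots,T_m)$ uniformly among the sequences of $g$-subsets of $\{1,\dots,m\}$ that cover no point more than $2g$ times. Let $E$ be the matrix with rows $a\xi_l1_{T_l}^\top$. Given $E$, let $(U,Z)\in\mathbb R^{2m}$ be centred Gaussian with precision matrix
$$
\begin{pmatrix}\mathbf I&-E\\-E^\top&\mathbf I\end{pmatrix}. \tag{5}
$$
The absolute row sums of $E$ equal $\alpha$ and its absolute column sums are at most $2\alpha$. So $\|E\|_{\rm op}\le\sqrt2\,\alpha$.

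**Lemma 11.** *Suppose that $n_+\to\infty$, $n_+\le C_1g^2\log(1+m/g^2)$ and $\sqrt{n_+}=o(g^2)$. Let $\alpha$ be small enough, depending only on $C_1$. Then, for all large $n$ and every $l$, any guess of $\xi_l$ from $n_+$ copies of $(U,Z)$ is wrong with probability at least $1/4$.*

**Proof.** Condition on the matrix $E_{-l}$ of the other rows. Let $F$ be the set of columns that they cover fewer than $2g$ times. Then $|F|\ge m/2$, and $T=T_l$ is a uniform $g$-subset of $F$, independent of $\xi_l$.

The matrix $E_{-l}^\top E_{-l}$ has entries in $[0,2\alpha^2/g]$ and row sums at most $2\alpha^2$. Let $H=(\mathbf I-E_{-l}^\top E_{-l})^{-1}$. By the Neumann series, $H-\mathbf I$ has entries in $[0,1/g]$ and row sums at most $1$.

Let $\Omega$ be (5) with the row and column of $U_l$ removed. Then $H$ is the $Z$-block of $\Omega^{-1}$. With $\tau_T=a^21_T^\top H1_T\le1/2$,
$$
U_l\sim N\{0,(1-\tau_T)^{-1}\},\qquad (U_{-l},Z)\mid U_l\sim N\big\{a\xi_lU_l\,\Omega^{-1}(0,1_T^\top)^\top,\ \Omega^{-1}\big\}.
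$$
Separating diagonal and off-diagonal terms gives $\mathbb E|\tau_T-ga^2|\le a^2(1+g^2/|F|)\le3a^2$. Replace $\tau_T$ by $ga^2$ in the law of $U_l$, and keep the conditional law. By Pinsker's inequality and convexity, this changes the law of the sample by at most $C\sqrt{n_+}\,a^2=o(1)$ in total variation.

After the replacement, the vector $x\in\mathbb R^{n_+}$ of values of $U_l$ is independent of $(\xi_l,T)$. Moreover $\|x\|_2^2\le3n_+$ with probability tending to one. Fix such an $x$ and either sign. Let $\chi^2$ be the divergence of the mixture over $T$ from $N(0,\Omega^{-1})^{\otimes n_+}$. With $T'$ an independent copy of $T$ and $\lambda=3n_+a^2$,
$$1+\chi^2=\mathbb E\exp(\|x\|_2^2a^21_T^\top H1_{T'})\le\mathbb E\exp(\lambda1_T^\top H1_{T'}).$$

The entries of $y=H1_T$ lie in $[0,2]$ and sum to at most $2g$. The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Apply this to $T'$, and use $e^{\lambda y_i}\le1+y_i(e^{2\lambda}-1)/2$. We obtain
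$$
1+\chi^2\le\Big\{1+\frac{2g}m(e^{2\lambda}-1)\Big\}^g\le\exp\Big\{\frac{2g^2}m(e^{2\lambda}-1)\Big\}.
$$
If $6C_1\alpha^2\le1$, then $e^{2\lambda}\le(1+m/g^2)^{6C_1\alpha^2}\le1+6C_1\alpha^2m/g^2$. So $\chi^2\le e^{12C_1\alpha^2}-1\le1/9$ for small $\alpha$.

Both signs are therefore within total variation $1/6$ of the same law. The original laws given $\xi_l=1$ and $\xi_l=-1$ are at distance at most $1/3+o(1)\le1/2$. This proves the lemma. ∎

## Appendix B. Proofs for Main Text

**Proof of Theorem 1.** Since $\sum_k\hat A_{jk}=\hat D_j$, identity (2) gives the expansion with
$$\Delta_j=\sqrt n\,(e_j-\Sigma\hat u_j)^\top(\tilde\beta-\beta^\star).$$
Hölder's inequality and Lemmas 7 and 8 give the bound on $\|\Delta\|_\infty$.

Condition on the training folds, on the event of those lemmas. Let $V^G$ be the conditional covariance matrix of $\Psi_G$. For a unit vector $x$ supported on $G$, the tuple $\sum_jx_j\hat A_j$ allocates $D(u,\tilde\beta)$ with $u=\sum_jx_j\hat u_j$. Lemma 8 gives $x^\top\Sigma u\ge1-C|G|\nu$, so $\|u\|_2\ge c$. By Lemma 9(b), $\lambda_{\min}(V^G)\ge c/n$.

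Every candidate in Step 3 has nuclear norms at most $(\log n)^C$. This is Lemma 9(c) for the first candidate, and the other two have bounded nuclear norms. By Lemma 6, the first four moments of each $W^\top\hat A_{jk}W$ are bounded by a power of $\log n$.

The Lyapunov ratio of $x^\top\Psi$ is therefore at most
$$Cn^{3/2}(\log n)^C\sum_k(n_k')^{-2}\to0,$$
uniformly in $x$. By the Cramér–Wold device, $(V^G)^{-1/2}\Psi_G\to N(0,\mathbf I)$. Chebyshev's inequality gives
$$
\hat V_{GG}-V^G=O_p\{(\log n)^Cn^{-3/2}\}=o_p(1/n). \tag{6}
$$
Slutsky's lemma completes the proof. ∎

**Proof of Theorem 2.** Write $\hat D_j-D_j=D(\hat u_j-\Theta e_j,\tilde\beta)+H$. The matrix $H=D(\Theta e_j,\tilde\beta)-D_j$ has zero row $0$ and $\|H\|_*\le M\|\tilde\beta-\beta^\star\|_2$. By Lemmas 7, 8 and 9(a),
$$
[\Pi(\hat D_j-D_j)]\le C\frac{\|\hat u_j-\Theta e_j\|_2}{\sqrt n}+C\frac{\|\tilde\beta-\beta^\star\|_2}{\sqrt N}=o_p(n^{-1/2}). \tag{7}
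$$
The last step uses $s\log p=o(\kappa N)$.

As in (6), the third-fold variance estimates have error $O_p\{(\log n)^Cn^{-1}(\kappa n)^{-1/2}\}=o_p(1/n)$. Hence $v(\hat A_j)$ is within $o_p(1/n)$ of the smallest value of $v$ among the candidates. That value is at most $v(\Pi\hat D_j)\le C/n$. Since $n_k'/n_k\to1$, (6) gives
$$
\hat V_{jj}=\min_{\text{candidates }A}v(A)+o_p(1/n). \tag{8}
$$

(a) The function $D\mapsto\min_{\mathcal A(D)}Q_S^{1/2}$ is a seminorm bounded by $C[\Pi D]$. So $V_j\le C/n$, and (7) gives $\min_{\mathcal A(\hat D_j)}Q_S=V_j+o_p(1/n)$. This minimum is a lower bound for $v=Q_S$ at every candidate.

For all tuples, $|Q_{\tilde S}-Q_S|\le C\|\tilde S-S\|_{\rm op}\,Q_S$. By Lemma 9(c), the output of Algorithm 2 therefore attains the minimum up to $o_p(1/n)$. Thus $\hat V_{jj}=V_j+o_p(1/n)$ by (8). Lemma 9(b) gives $V_j\ge c/n$, and Theorem 1 gives the limit law.

(b) By (7) and Lemma 9(a), $v(\Pi\hat D_j)=v(\Pi D_j)+o_p(1/n)$.

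On matrices with eigenvalues in $[1/M,M]$, the map $S\mapsto\theta^{(k)}$ is Lipschitz from operator norm to $\ell_2$. So the third candidate differs from $A_j^{\rm SLZ}$ in nuclear norm by $o_p(1)$ in each labelled group. In group $K$ it differs by at most $o_p(1)+M\|\tilde\beta-\beta^\star\|_2$. As in (7), the difference has $[\,\cdot\,]=o_p(n^{-1/2})$. Both claims now follow from (8) and Lemma 9(a) and (b). ∎

**Proof of Proposition 3.** Let $\kappa\to0$ so slowly that (3) holds and the hypotheses remain true with $\kappa N$ and $\kappa n$ in place of $N$ and $n$. We first find $\bar\Sigma$ with $\|\bar\Sigma-\Sigma\|_{\rm op}=o_p(1)$.

If $p\le d^2\log p$, take $\bar\Sigma=\hat\Sigma$. Lemma 6 and Bernstein's inequality on a $1/4$-net of the sphere give error $O_p(\sqrt{p/N_0})$.

Otherwise we follow Cai et al. (2011), with the symmetrisation of Yuan (2010). For each $j$, minimise $\|u\|_1$ subject to $\|\hat\Sigma u-e_j\|_\infty\le C_0\nu$. With probability at least $1-C/p$, every $\Theta e_j$ is feasible and $\|\hat\Sigma-\Sigma\|_{\max}\le C\nu$. As $d\nu\to0$, (4) bounds the $\ell_1$ error of every column by $Cd\nu$. Take the nearest symmetric matrix with eigenvalues in $[1/M,M]$, in the maximum column sum norm. Its error is at most $2Cd\nu$ in that norm and hence, by symmetry, in operator norm. Let $\bar\Sigma$ be its inverse.

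By Lemma 7, $\bar\gamma=\bar\Sigma\tilde\beta$ is $\ell_2$-consistent for $\gamma$. Alternatively, $\gamma_l=(\Sigma\theta^{(k)})_l$ for every covariate $l\in J_k$, so consistent estimators of the $\theta^{(k)}$ also give a consistent $\bar\gamma$.

Assemble $\bar\Sigma$, $\bar\gamma$ and the first-fold mean of $Y^2$ into one matrix, and clip its eigenvalues to $[1/M,M]$. By Weyl's inequality, clipping at most doubles the error in operator norm. ∎

**Proof of Theorem 4.** For (a), apply Lemma 10 with $c_2=0$ and $(R,X_{-j})$ standard normal. We prove (b) in three steps. Constants may now depend on $c_1$.

*Step 1: the family of laws.* The hypothesis implies $\bar p\ge c_1N$ and $d^2\ge cN/\log N$. Set
$$
q=\big\lfloor\{\bar p/(3M)\}^{1/5}\big\rfloor,\qquad m=q^5,\qquad g=\lfloor\min(d/4,\sqrt m)\rfloor .
$$
Then $m\asymp\bar p$ and $q\le N^{2/5}=o(d)$. Considering the two cases in the definition of $g$ shows that $g^2\log(1+m/g^2)\ge cN$. In particular $g^2\ge cN/\log N$. By (B1), the conditions of Lemma 11 hold. Let $\omega=E$ have the law described before that lemma, with $\alpha$ a small constant.

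Let $k_0$ be the group in (B2). It misses at least $3m$ covariates, among which we place the following variables.

* The pair $(U,Z)$, with precision matrix (5).
* The internal nodes of a complete $q$-ary tree of depth five whose leaves are $Z_1,\dots,Z_m$. Each node equals $\alpha q^{-1/2}$ times the sum of its children, plus independent $N(0,1)$ noise.

Among the covariates other than $X_j$ that group $k_0$ observes, we place
$$O=\alpha U+\zeta,\qquad \zeta\sim N(0,\mathbf I_m)\text{ independent of the variables above.}$$
All remaining covariates, including $X_j$, are independent standard normal. Finally $R=\alpha X_{\rm root}+\epsilon$ with $\epsilon\sim N(0,1)$, and $Y=tX_j+R$.

The vector $\beta^\star$ is 2-sparse. The joint density of the covariates factorises, and its interactions are as follows. The variable $U_l$ interacts with $O_l$ and with $g$ leaves. A tree node interacts with its parent, siblings and children. A leaf also interacts with at most $2g$ of the $U_l$. So each row of $\Theta$ has at most $2g+2q+2\le d$ nonzero entries.

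Moreover $W=(\mathbf I-B)^{-1}W_0$, where $W_0$ collects $(U,Z)$ and the independent standard normal variables, and $B$ holds the coefficients above. The rows of $B$ have disjoint supports, so $\|B\|_{\rm op}\le\alpha+|t|$. The covariance matrix of $W_0$ is within $O(\alpha)$ of $\mathbf I$ in operator norm. For small $\alpha$ and large $n$, the eigenvalues of $S$ therefore lie in $[1/2,2]$. All these laws belong to $\mathcal P(s,d)$.

*Step 2: the projection in group $k_0$ encodes the signs.* We have
$$R=\alpha^6m^{-1/2}1^\top Z+\text{noise independent of }(U,Z,\zeta).$$
Also $\operatorname{Cov}(U)=(\mathbf I-EE^\top)^{-1}$, $\mathbb E(Z\mid U)=E^\top U$ and $E1=\alpha\xi$. Apart from $O$, the covariates observed in group $k_0$ are independent of $(R,O)$. Therefore $\delta^{(k_0)}=R-\theta^\top O$, with
$$
\theta=\operatorname{Cov}(O)^{-1}\operatorname{Cov}(O,R)=\alpha^8m^{-1/2}\{(1+\alpha^2)\mathbf I-EE^\top\}^{-1}\xi .
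$$
The absolute row sums of $\alpha^2\mathbf I-EE^\top$ are at most $3\alpha^2\le1/3$. By the Neumann series,
$$
\xi_l\theta_l\ge\alpha^8/(2\sqrt m)\qquad\text{for every }l. \tag{9}
$$

*Step 3: the score cannot be reconstructed.* Let $\mathcal F_0$ be generated by the $n_+$ copies of $R$ and of all covariates except $X_j$ and $O$. Then $\mathcal F$ is generated by $\mathcal F_0$ together with $t$, $(X_{ij})_i$ and $(\zeta_i)_i$. These last three are independent of each other and of $(\omega,\mathcal F_0)$. So $\omega$ has the same conditional law given $\mathcal F$ as given $\mathcal F_0$.

Write $\psi=\sum_iX_{ij}f_i$, where $f_i$ is a function of $\omega$, $\mathcal F_0$ and $\zeta_i$. Averaging over the $X_{ij}$ gives
$$\mathbb E\operatorname{Var}(\psi\mid\mathcal F)=\sum_i\mathbb E\{f_i-\mathbb E(f_i\mid\mathcal F)\}^2 .$$
For $i$ in group $k_0$ we have $f_i=f_i^0-\phi^\top\zeta_i$. Here $\phi=\theta/(\eta_{k_0}^2I_\omega)$, and $f_i^0$ is a function of $(\omega,\mathcal F_0)$. Averaging over $\zeta_i$ gives
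$$\mathbb E\{f_i-\mathbb E(f_i\mid\mathcal F)\}^2\ge\mathbb E\|\phi-\mathbb E(\phi\mid\mathcal F_0)\|_2^2 .$$

The variables that generate $\mathcal F_0$ arise from the copies of $(U,Z)$ by a randomisation that does not depend on $\omega$. By Lemma 11, the sign of $\mathbb E(\phi_l\mid\mathcal F_0)$ differs from $\xi_l$ with probability at least $1/4$. On that event, (9) shows that the error in coordinate $l$ is at least $\alpha^8/(2M^2n\sqrt m)$.

Summing over the $m$ coordinates and the $n_{k_0}\ge n/M$ observations yields
$$n\,\mathbb E\operatorname{Var}(\psi\mid\mathcal F)\ge\alpha^{16}/(16M^5).$$
Lemma 10 completes the proof. ∎

**Proof of Corollary 5.** Sufficiency follows from Proposition 3 and Theorem 2(a).

If efficient inference is possible, then $\mathcal R\le1$ along every subsequence. By Theorem 4(b), it suffices to show that failure of the stated condition gives $f(d^2)\ge cN$ along a subsequence, where $f(x)=x\log(1+\bar p/x)$. This function is increasing.

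In case (a), suppose that $d^2\log p\ge cN$ along a subsequence, and put $x=\min(d^2,N)$. Then $x\gtrsim N/\log N$ and $\bar p/x\ge N^\varepsilon$. So $f(d^2)\ge f(x)\gtrsim N$.

In case (b), suppose that $p\ge cN$ along a subsequence. Then $f(d^2)\ge f(\bar p)=\bar p\log2\gtrsim N$. ∎
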